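\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A Sharp Annealing Threshold for the Global Convergence\\ of Quantum Hamiltonian Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum Hamiltonian Descent (QHD) minimizes a function $f$ by evolving a wave function under the Hamiltonian $-\frac{1}{2\lambda_t}\Delta+\lambda_tf$ with increasing $\lambda_t$. Existing guarantees for general non-convex $f$ either discard the non-adiabatic terms or tune the schedule to the objective and the target accuracy. We determine how fast a fixed schedule may grow. Let $f$ be a confining Morse function in any dimension, subject to an explicit genericity condition at its spurious minima. Let $S^*$ be the largest Agmon distance from a spurious minimum to a point of lower value. Under $\lambda_t=\kappa\log t$, the exact dynamics reaches the global minimum from every initial state if $2\kappa S^*<1$, with error of order $1/\lambda_t$ in probability. If $2\kappa S^*>1$, it fails on an open dense set of initial states. In particular, the single schedule $\lambda_t=\log t/\log\log t$ works for all such objectives and all initial states. No assumption is made on spectral gaps or level crossings. The proof also shows that every analytic eigenvalue branch of the associated semiclassical operator converges to $\min f$.
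\end{abstract}

\vspace{4mm}
Leng, Hickman, Li and Wu~\cite{LHLW} introduced Quantum Hamiltonian Descent as a quantization of accelerated gradient flow. Given $f\colon\R^d\to\R$ with minimum value $f^*$, the algorithm solves a Schr\"odinger equation and returns a sample $X_t$ from the density $|\Psi_t|^2$. After a change of the time variable, its two damping parameters reduce to one:
\begin{equation}\label{eq:qhd}
i\partial_t\Psi_t=\hat H(t)\Psi_t,\qquad \hat H(t)=-\frac{1}{2\lambda_t}\Delta+\lambda_tf(x).
\end{equation}
The central theoretical claim for non-convex problems is that $\mathbb E f(X_t)\to f^*$ when the parameters vary slowly~\cite[Theorem 2]{LHLW}. The argument is given in one dimension. It assumes that eigenvalues never cross, that the low eigenstates become those of a harmonic oscillator, and that the initial state involves finitely many levels. It then drops the terms that couple different levels. Burato and Banchi~\cite{BB} carry the same approximation to higher dimensions.

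The rigorous results obtained since then concern a finite time horizon. Leng et al.~\cite[Theorem 11]{LZJ} reach any accuracy $\delta$ for locally Lipschitz $f$, from a prescribed initial state, with a schedule and a stopping time that depend on $f$ and $\delta$. The works~\cite{LZW,HOA} follow the ground state and bound the running time through its spectral gap. These results do not say whether one run of \eqref{eq:qhd} converges as $t\to\infty$, or how fast $\lambda_t$ may grow. For simulated annealing, Hajek's theorem~\cite{Haj} answers both questions. Here we prove a counterpart for QHD.

\section*{A threshold set by tunneling}

Call a local minimizer $z$ \emph{spurious} if $f(z)>f^*$. Its \textbf{tunneling depth} is
\begin{equation}\label{eq:S}
S(z)=\inf_\gamma\int_\gamma\sqrt{2\,(f(x)-f(z))_+}\;|dx|,
\end{equation}
where $\gamma$ ranges over paths from $z$ to $\{f<f(z)\}$. Let $S^*$ be the supremum of these depths. We consider confining Morse functions for which each spurious minimizer is the only critical point on its level and has rationally independent frequencies. For $\lambda_t=\kappa\log t$ we prove the following.
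\begin{itemize}
\item If $2\kappa S^*<1$, then for \emph{every} initial state $f(X_t)-f^*$ is of exact order $1/\lambda_t$ in probability. Under a mild growth condition, $\mathbb Ef(X_t)\to f^*$ for every state of finite energy (Theorem~\ref{thm:main}).
\item If $2\kappa S^*>1$, then every initial state outside a closed hyperplane leaves positive probability at a spurious minimizer forever (Theorem~\ref{thm:trap}).
\end{itemize}
The first conclusion also holds for $\lambda_t=\log t/\log\log t$, which requires no knowledge of $f$, of the initial state or of the target accuracy. Hajek's constant is a barrier height, whereas $S^*$ also depends on the width of a barrier and is small for a tall thin one.

\section*{Convergence without a spectral gap}

An arbitrary state occupies excited levels, and in dimension $d\ge2$ these may cross. We therefore follow only an upper edge of the occupied spectrum. The edge moves along an eigenvalue while the gap above it exceeds $e^{-\sigma\lambda}$, and otherwise it jumps up to the next such gap. We call the resulting curve a \textbf{pseudo-branch}. If $2\kappa\sigma<1$, an adiabatic estimate shows that almost no probability passes above it.

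It remains to show that a pseudo-branch descends to $f^*$ when $\sigma>S^*$. Virial identities show that the only alternative is to settle on an oscillator level of a spurious well $z$. Levels belonging to the region $\{f<f(z)\}$ keep sweeping through that level, and the pseudo-branch can stay only if all of them couple to it very weakly. The couplings are the residues of a meromorphic function of $\lambda$. For non-real $\lambda$ this function decays inside $\{f<f(z)\}$, so small residues would force it to be smaller there than tunneling permits. A Carleman estimate gives the contradiction.

\paragraph{Connections to earlier work.}
Sufficient schedules for quantum annealing of finite systems are surveyed in~\cite{MN}. The Landau--Zener picture of annealing with a growing mass appears in~\cite{SST}, and Agmon distances govern the tunneling walks of~\cite{LSL}. Hillairet~\cite{Hil} proved that analytic eigenvalue branches of a semiclassical Schr\"odinger operator converge to critical values of the potential. Haller~\cite{Hal} proved the analogue on closed manifolds and conjectured that the limit is the minimum. Theorem~\ref{thm:branch} establishes the Euclidean form of this conjecture for our class of potentials.

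Several of our tools are borrowed. Lemma~\ref{lem:ad} uses the superadiabatic iteration of~\cite{JP,Nen}, and the nearly quadratic gap dependence of such expansions is known from~\cite{EH}. Agmon estimates, filled wells and WKB asymptotics follow Helffer and Sj\"ostrand~\cite{HS,DS}. The Carleman argument in Proposition~\ref{prop:lower} adapts that of Dalla Venezia and Martinez~\cite{DM} for shape resonances.

\section*{Conclusions}

For the objectives considered here, the boundary between global convergence and trapping lies at $\lambda_t=(\log t)/(2S^*)$. The result is asymptotic and is not an efficiency guarantee: its constants depend on $f$ and on the initial state, and the error decays logarithmically. We do not settle the critical case $2\kappa S^*=1$, or whether the condition on the frequencies can be removed.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\bf\huge Supplementary Materials}\end{center}

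\section{Convergence of QHD}

\paragraph{Notations.}
Write $P_\lambda=-\frac1{2\lambda^2}\Delta+f$, so that $\hat H(t)=\lambda_tP_{\lambda_t}$. We put
\[
h=1/|\lambda|,\qquad \hat K=-\tfrac{h^2}2\Delta,\qquad K(w)=\tfrac{h^2}2\|\nabla w\|^2,\qquad \|w\|_+^2=K(w)+\int(1+|f|)|w|^2 .
\]
The form domain is $Q=\{\|w\|_+<\infty\}$, and $\|\cdot\|_-$ is the norm of $Q^*$. Primes denote derivatives in $\lambda$. The constants $c,C>0$ may change from line to line. We write $A\lessapprox B$ if $A\le C_\delta e^{\delta/h}B$ for every $\delta>0$ and all small $h$.

We use the following standard facts for continuous $f$ tending to infinity. Equation \eqref{eq:qhd} has a unitary propagator $U(t,s)$, and solutions starting in $Q$ are continuous in $Q$ and $C^1$ in $Q^*$~\cite{Kis}. The operator $P_\lambda$ has eigenvalues $E_1(\lambda)\le E_2(\lambda)\le\cdots$. For $\lambda\ge1$, at most $C_M\lambda^d$ of them lie below $M$ (the Weyl bound). They can be rearranged into analytic branches~\cite[Chapter VII]{Kato}. Each branch $E$ has real normalized eigenfunctions $u$ with
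\begin{equation}\label{eq:HF}
\lambda E'(\lambda)=-2K(u).
\end{equation}
Thus each $E_n$ is decreasing and piecewise analytic. When $E_n<E_{n+1}$, we let $\Pi_n$ be the projection onto the first $n$ levels.

\subsection{The threshold in the non-convex case}

\begin{assumption}\label{as:f}
The function $f$ is smooth, tends to $+\infty$ at infinity, and has only nondegenerate critical points.
\end{assumption}

\begin{assumption}\label{as:z}
Each spurious minimizer $z$ is the only critical point in $\{f=f(z)\}$. The square roots $\omega_1,\dots,\omega_d$ of the eigenvalues of $\nabla^2f(z)$ are linearly independent over $\mathbb Q$.
\end{assumption}

\begin{assumption}\label{as:l}
The schedule $\lambda_t>0$, defined for $t\ge t_0>1$, is smooth, increasing and unbounded, and $|\partial_t^k\lambda_t|\le C_kt^{-k}$ for all $k\ge1$. We set $\kappa=\limsup_{t\to\infty}\lambda_t/\log t$.
\end{assumption}

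A few comments indicate the scope of these assumptions.
\begin{itemize}
\item Assumption~\ref{as:f} allows several global minimizers and infinitely many local ones.
\item Assumption~\ref{as:z} involves only critical values and Hessians, and an arbitrarily small perturbation of a Morse function achieves it. Its second part is automatic for $d=1$.
\item Assumption~\ref{as:l} covers $\kappa\log t$. It also covers $\log t/\log\log t$ for $t\ge16$, for which $\kappa=0$.
\end{itemize}

\begin{theorem}[Global convergence]\label{thm:main}
Let Assumptions \ref{as:f}--\ref{as:l} hold, and suppose that $2\kappa S(z)<1$ for every spurious minimizer $z$. Then for every unit vector $\Psi_{t_0}\in L^2(\R^d)$,
\begin{equation}\label{eq:rate}
\lim_{L\to\infty}\ \liminf_{t\to\infty}\ \Pr\Big[\frac1{L\lambda_t}\le f(X_t)-f^*\le\frac L{\lambda_t}\Big]=1 .
\end{equation}
If moreover $\Psi_{t_0}\in Q$ and $|\nabla f|+|\Delta f|\le C(1+|f|)$, then $\mathbb Ef(X_t)\to f^*$.
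\end{theorem}

\begin{theorem}[Trapping]\label{thm:trap}
Let Assumptions \ref{as:f} and \ref{as:z} hold, let $\lambda_t=\kappa\log t$, and let $z$ be a spurious minimizer with $2\kappa S(z)>1$. There is a unit vector $\phi_z$ such that, for every initial state and every neighborhood $O$ of $z$,
\[
\liminf_{t\to\infty}\Pr[X_t\in O]\ge|\ip{\phi_z}{\Psi_{t_0}}|^2 .
\]
\end{theorem}

\begin{remark}
However large $t_0$ is, some eigenstate of $\hat H(t_0)$ overlaps $\phi_z$. This is so even for $d=1$, where levels never cross. Hence the terms dropped in the proof of \cite[Theorem 2]{LHLW} can change the limit, and slow variation has to be quantified as in Theorem~\ref{thm:main}.
\end{remark}

Theorem~\ref{thm:trap} is proved in Section~\ref{sec:trap}. Theorem~\ref{thm:main} rests on the following spectral result, proved in Sections~\ref{sec:branch} and~\ref{sec:tunnel}.

\begin{definition}
Let $\sigma>0$. A \emph{$\sigma$-pseudo-branch} is a right-continuous function $q$ on a half-line $[\Lambda_0,\infty)$ that agrees with an analytic eigenvalue branch of $P_\lambda$ on each interval of a locally finite partition. Its jumps must be upward, and the sum $J(\lambda)$ of the jumps at points larger than $\lambda$ must be $O(e^{-\sigma\lambda})$.
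\end{definition}

\begin{theorem}\label{thm:branch}
Let Assumptions \ref{as:f} and \ref{as:z} hold. Let $q$ be a $\sigma$-pseudo-branch, where $\sigma>S(z)$ for every spurious $z$ with $f(z)\le\sup q$. Then $\lambda(q(\lambda)-f^*)$ has a finite positive limit. In particular, this holds for every analytic eigenvalue branch.
\end{theorem}

\subsection{Following the edge of the spectrum}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $f^*=0$ and write $P=P_{\lambda_t}$.

\emph{Step 1: the energy decreases.} Suppose $\Psi_{t_0}\in Q$. For $M>0$ put
\[
\mathcal E=\ip{\Psi_t}{P\Psi_t},\qquad\mathcal E_M=\ip{\Psi_t}{MP(P+M)^{-1}\Psi_t},\qquad w_M=M(P+M)^{-1}\Psi_t .
\]
Differentiating the resolvent, and then letting $M\to\infty$ in integrated form, gives
\begin{equation}\label{eq:energy}
\dot{\mathcal E}_M=-2(\dot\lambda/\lambda)K(w_M),\qquad\dot{\mathcal E}=-2(\dot\lambda/\lambda)K(\Psi_t)\le0 .
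\end{equation}

\emph{Step 2: the edge.} We claim that for each $\eta>0$ there is $C_\eta$ with
\begin{equation}\label{eq:claim}
\|\mathbf 1(P>C_\eta/\lambda_t)\Psi_t\|\le\eta\quad\text{for all large }t .
\end{equation}
By density we may assume $\Psi_{t_0}\in Q$. By \eqref{eq:energy} there is $M$ such that $\|\mathbf 1(P>M)\Psi_t\|\le\eta/2$ for all $t$. Finitely many spurious minimizers have $f(z)\le M+1$. Choose $\sigma>0$ larger than their depths, with $2\kappa\sigma<1$. Then $t\ge e^{(2\sigma+\delta)\lambda_t}$ for some $\delta>0$ and all large $t$.

Fix a large $\Lambda_0$, and start with $n$ equal to the number of eigenvalues of $P_{\Lambda_0}$ that are at most $M$. At $\Lambda_0$, and whenever $E_{n+1}-E_n$ later falls to $e^{-\sigma\lambda}$, replace $n$ by the least $m\ge n$ with $E_{m+1}-E_m\ge2e^{-\sigma\lambda}$. Let $n(\lambda)$ be the resulting index and $q(\lambda)=E_{n(\lambda)}(\lambda)$.

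As long as $q\le M+1$, the Weyl bound shows that each search ends below $M+2$, so $n(\lambda)\le C\lambda^d$. Each index is passed at most once. Hence in $[\Lambda,\Lambda+1]$ there are at most $C\Lambda^d$ jumps, of total size at most $C\Lambda^de^{-\sigma\Lambda}$. Since $q$ decreases between jumps, $q\le M+1$ persists forever if $\Lambda_0$ is large. Thus $q$ is a $\sigma'$-pseudo-branch for every $\sigma'<\sigma$, and Theorem~\ref{thm:branch} gives $q=O(1/\lambda)$.

Apply Lemma~\ref{lem:ad} below to each jump-free piece of $[\Lambda,\Lambda+1]$, with $\gamma=e^{-\sigma(\Lambda+1)}$ and $k\ge1+\sigma/\delta$. On such a piece, $\|(1-\Pi_n)\Psi_t\|$ grows by at most $Ce^{-\delta\Lambda}$. At a jump it cannot grow, because $\Pi_n$ increases. Therefore, once $\lambda_t\ge\Lambda_0$,
\[
\|(1-\Pi_{n(\lambda_t)})\Psi_t\|\le\frac\eta2+C\sum_{j\ge0}(\Lambda_0+j)^de^{-\delta(\Lambda_0+j)},
\]
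with $C$ independent of $\Lambda_0$. Taking $\Lambda_0$ large proves \eqref{eq:claim}.

\emph{Step 3: the rate.} Let $w=\mathbf 1(P\le C_\eta/\lambda)\Psi_t$. Then $\int f|w|^2\le C_\eta/\lambda$ and $\|\nabla w\|^2\le2C_\eta\lambda$. So $w$ has mass at most $C_\eta/L$ in $\{f>L/\lambda\}$. The set $\{f<1/(L\lambda)\}$ lies in a fixed number of slabs of width $C(L\lambda)^{-1/2}$. The mass of $w$ in a slab is at most its width times $2\|w\|\|\nabla w\|$, hence at most $C(C_\eta/L)^{1/2}$. Letting $L\to\infty$ and then $\eta\to0$ gives \eqref{eq:rate}.

\emph{Step 4: the expectation.} Write $w=w_M$, so that $\nabla\Psi_t=\nabla w+M^{-1}(P\nabla w+w\nabla f)$. Pair this with $\chi(x/R)^2\nabla w$, where $\chi$ is a cutoff equal to $1$ near $0$. Take real parts, integrate the last term by parts, and let $R\to\infty$. Positivity of $P$ and the growth condition give
\[
\Re\ip{\nabla w}{\nabla\Psi_t}\ge\|\nabla w\|^2-CM^{-1}\|w\|_+^2 .
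\]
Since $\|w\|_+^2\le1+\mathcal E(t_0)$, it follows that $K(\Psi_t)\ge K(w_M)-C/(M\lambda^2)$. By \eqref{eq:energy},
\[
\sup_t(\mathcal E-\mathcal E_M)\le(\mathcal E-\mathcal E_M)(t_0)+C/M ,
\]
and the right side tends to $0$ as $M\to\infty$. For fixed $M$, \eqref{eq:claim} gives $\mathcal E_M(t)\to0$. Hence $\mathbb Ef(X_t)\le\mathcal E(t)\to0$.
\end{proof}

\begin{lemma}[Adiabatic estimate]\label{lem:ad}
Let $f\ge0$ be continuous and tend to infinity, and let Assumption~\ref{as:l} hold. Suppose that $\lambda_t\ge1$, $E_n\le M$ and $E_{n+1}-E_n\ge\gamma$ for $t\in[t_1,t_2]$, where $0<\gamma\le1$. Put $\xi(t)=1/(\gamma^2t)$. Then for every $k\ge1$,
\[
\|\Pi_n(t_2)U(t_2,t_1)-U(t_2,t_1)\Pi_n(t_1)\|\le C_{k,M}\big(\xi(t_1)+\gamma^{-1}\xi(t_1)^k\big).
\]
\end{lemma}

\begin{proof}
We may assume that $\xi$ is smaller than a constant depending on $k$ and $M$. Let $\Gamma$ be the rectangle with sides on $\Re\zeta=-1$, $\Re\zeta=E_n+\gamma/2$ and $\Im\zeta=\pm1$. It is held fixed when we differentiate at a given time. With $\varrho(\zeta)=\min(1,\dist(\zeta,\spec P))$, we have on $\Gamma$
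\[
\varrho\ge\gamma/2,\qquad\|(P-\zeta)^{-1}\|_{Q^*\to Q}\le C/\varrho,\qquad\oint_\Gamma\varrho^{-2}|d\zeta|\le C/\gamma .
\]
Also $\|\partial_t^lP\|_{Q\to Q^*}\le C_lt^{-l}\le C_l\gamma(\gamma t)^{-l}$ for $l\ge1$.

Set $A_{-1}=0$. Let $\pi_j$ be the spectral projection of $P-\lambda^{-1}A_{j-1}$ inside $\Gamma$, and let $A_j=i[\dot\pi_j,\pi_j]$. Thus $\pi_0=\Pi_n$. Write $B=\mathcal O(m)$ if $\|\partial_t^lB\|\le C_lm(\gamma t)^{-l}$ for all $l\ge0$. We claim that for $j\le k$,
\[
\pi_j=\mathcal O(1),\qquad\pi_j-\pi_{j-1}=\mathcal O(\xi^j)\ \ (j\ge1),\qquad A_j-A_{j-1}=\mathcal O(\gamma\xi^{j+1}).
\]
Assume this for smaller indices, so that $A_{j-1}=\mathcal O(\gamma\xi)$. The resolvent $R_j$ of $P-\lambda^{-1}A_{j-1}$ then has norm at most $C/\varrho$ from $Q^*$ to $Q$. For $l\ge1$, its $l$-th derivative has norm at most $C_l\gamma\varrho^{-2}(\gamma t)^{-l}$. Integration over $\Gamma$ gives the first bound. The identity $R_j-R_{j-1}=\lambda^{-1}R_j(A_{j-1}-A_{j-2})R_{j-1}$ gives the second. The third follows because one more derivative contributes $1/(\gamma t)=\gamma\xi$.

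Now $i[A_k,\pi_k]=-\dot\pi_k$, and $\hat H-A_{k-1}$ commutes with $\pi_k$. Hence
\[
\tfrac d{dt}\,U^*\pi_kU=U^*\,i[A_{k-1}-A_k,\pi_k]\,U .
\]
The integral of $\gamma\xi^{k+1}$ over $[t_1,\infty)$ is $\gamma^{-1}\xi(t_1)^k/k$. Together with $\|\pi_k-\pi_0\|\le C\xi$, this proves the lemma.
\end{proof}

In one dimension, the setting of \cite[Theorem 2]{LHLW}, slow schedules need no regularity or genericity.

\begin{proposition}
Let $f\colon\R\to\R$ be continuous and tend to infinity, and let Assumption~\ref{as:l} hold with $\kappa=0$. Then $f(X_t)\to f^*$ in probability for every initial state.
\end{proposition}

\begin{proof}
Take $f^*=0$. We recall why gaps are at least exponentially small (compare~\cite{KS}). Consider two real orthonormal eigenfunctions with eigenvalues $E\le E+\delta\le M+2$. Their Wronskian is at most $2\lambda^2\delta$ in modulus. So some unit combination $w$ has $|w(0)|^2+|\partial_xw(0)|^2\le2\lambda^2\delta$, and $\|(P-E)w\|\le\delta$. By Gronwall's inequality, $w$ has mass at most $e^{C\lambda}\delta$ in $\{f\le2M+4\}$. By Markov's inequality this mass is at least $1/2$. Hence $\delta\ge e^{-C\lambda}/2$.

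Run Step 2 above with $\sigma>C$. The index $n$ never changes, and $E_n(\lambda)\to0$ by the min-max principle. So the energy distribution concentrates at $0$, and Markov's inequality concludes as in Step 3.
\end{proof}

\section{Limits of Pseudo-Branches}\label{sec:branch}

The \emph{oscillator levels} of a nondegenerate local minimizer $z$ are the eigenvalues $\sum_j\omega_j(n_j+\frac12)$, $n_j\in\mathbb Z_{\ge0}$, of $-\frac12\Delta+\frac12y\cdot\nabla^2f(z)y$.

\begin{proof}[Proof of Theorem~\ref{thm:branch}]
By Proposition~\ref{prop:limit}, $\lambda(q-f(z))\to\nu$ for some local minimizer $z$ and one of its oscillator levels $\nu$. Suppose that $z$ is spurious. Then $\sigma>S(z)$. Propositions~\ref{prop:upper} and~\ref{prop:lower} give incompatible bounds for the eigenfunctions of $q$ on $\{f\le f(z)-r_0\}$. Hence $f(z)=f^*$. An analytic branch has no jumps, so it is a $\sigma$-pseudo-branch for every $\sigma$.
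\end{proof}

\begin{proposition}\label{prop:limit}
Under Assumption~\ref{as:f}, for every pseudo-branch $q$ there are a local minimizer $z$ and an oscillator level $\nu$ of $z$ such that $\lambda(q-f(z))\to\nu$.
\end{proposition}

\begin{proof}
The function $\tilde q=q+J$ is continuous and bounded below, and $\lambda\tilde q'=-2K$ by \eqref{eq:HF}. So it decreases to a limit, which we shift to $0$. The first bound of Lemma~\ref{lem:kin}(b) gives $\tilde q\ge c/\lambda$. Since $J$ is exponentially small, the second bound then gives
\[
\lambda\tilde q'\le-\tilde q+C\tilde q^{6/5}.
\]
It follows first that $\tilde q=O(\lambda^{-1/2})$, and then that $(\log\lambda\tilde q)'\le C\lambda^{-11/10}$. As $\log\lambda\tilde q$ is bounded below, it converges. Thus $\lambda q\to\nu\in(0,\infty)$. Since $\int_\Lambda^{2\Lambda}2K\,d\lambda/\lambda\le\tilde q(\Lambda)$, we have $K=O(h)$ along a sequence. Lemma~\ref{lem:kin}(c) finishes the proof.
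\end{proof}

Two identities, both obtained by integration by parts, will be used repeatedly. Let $(\hat K+V)w=F$ with $V$ real and smooth. Let $b$ be a real smooth function that is constant near infinity. Let $Y$ be a compactly supported smooth vector field, and put $\A_Y=Y\cdot\nabla+\frac12\dv Y$. Then
\begin{align}
\int b\,\Big(\frac{h^2}2|\nabla w|^2+V|w|^2\Big)&=\frac{h^2}4\int(\Delta b)|w|^2+\Re\ip{bw}F,\label{eq:I1}\\
\int(Y\cdot\nabla V)|w|^2&=h^2\Re\!\int\nabla\bar w\cdot(\nabla Y)\nabla w-\frac{h^2}4\int(\Delta\dv Y)|w|^2-2\Re\ip{\A_Yw}F.\label{eq:I2}
\end{align}

\begin{lemma}[Kinetic energy near a level]\label{lem:kin}
Let $V$ be smooth and tend to infinity. Suppose that the set $Z$ of its critical points in $\{V=0\}$ consists of nondegenerate points. The following hold for small $h$ and small real $E$.
\begin{enumerate}
\item[(a)] If $Z=\emptyset$, then $\|w\|^2\le CK(w)+Ch^{-2}\|(\hat K+V-E)w\|^2$.
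\item[(b)] A normalized eigenfunction $u$ of $\hat K+V$ with eigenvalue $E$ satisfies $K(u)\ge ch$ and $2K(u)\ge E-C|E|^{6/5}$.
\item[(c)] Suppose that such eigenfunctions satisfy $K(u)=O(h)$ and $E/h\to\nu$ along a sequence $h\to0$. Then $\nu$ is an oscillator level of a local minimizer in $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\rho=\min(1,\dist(\cdot,Z))$ and $F=(\hat K+V-E)w$. For small $r_1>0$ we have $|\nabla V|\ge c\rho$ on $\{|V|\le r_1\}$. Apply \eqref{eq:I2} to $V-E$ with $Y=\chi\nabla V$, where $\chi\ge0$ equals $1$ on that set. Apply \eqref{eq:I1} with $b=\Theta(V)$, where $\Theta$ is nondecreasing, vanishes on $[-r_1/2,r_1/2]$ and equals $\pm1$ outside $(-r_1,r_1)$. The first identity controls $\rho w$ on $\{|V|\le r_1\}$, and the second controls $w$ elsewhere. For any $Z$ we get
\begin{equation}\label{eq:rho}
\|\rho w\|^2\le C\big(K(w)+h^2\|w\|^2+h^{-2}\|F\|^2\big).
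\end{equation}
If $Z=\emptyset$, then $\rho=1$ and (a) follows.

(b) Write $K=K(u)$. Choose $Y$ equal to $x-z$ near each $z\in Z$. Then $|Y|\le C\rho$ and $\dv Y\ge d-C\rho^2$. Integrating $\int(\dv Y)|u|^2$ by parts and using \eqref{eq:rho},
\[
1\le C\|\rho u\|^2+C\|\rho u\|\|\nabla u\|\le C(K+h^2)/h .
\]
So $K\ge ch$ and $\|\rho u\|^2\le CK$.

For the second bound we may assume $K\le E$, so that $h\le CE$. Let $r=E^{2/5}$. Let $\chi_z$ be a radially nonincreasing cutoff at scale $r$ around $z$, equal to $1$ for $|x-z|\le r$. Put $\chi=\sum_z\chi_z$ and $Y=\sum_z(x-z)\chi_z$. Then $\nabla Y\le I$ and $Y\cdot\nabla V=2\chi V+O(r^3)$. By \eqref{eq:I2}, and by \eqref{eq:I1} with $b=1-\chi$,
\[
\int\chi V|u|^2\le K+Cr^3+\frac{Ch^2}{r^2},\qquad
\int(1-\chi)V|u|^2\le E\int(1-\chi)|u|^2+\frac{Ch^2}{r^2}\le\frac{CE^2}{r^2}.
\]
The left sides add up to $E-K$. Hence $E-K\le K+CE^{6/5}$.

(c) Here $\|\rho u\|^2=O(h)$. Cut $u$ off to a fixed small ball around each $z\in Z$, and rescale unitarily by $x=z+\sqrt h\,y$. The resulting functions are bounded in $H^1\cap L^2(|y|^2dy)$, which embeds compactly in $L^2$, and their total mass tends to $1$. So for some $z$ a subsequence has a nonzero limit $w$ in that space, and
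\[
\big(-\tfrac12\Delta+\tfrac12y\cdot\nabla^2V(z)y\big)w=\nu w .
\]
Let $y_1$ be the coordinate along an eigenvector of $\nabla^2V(z)$ with eigenvalue $\mu$. Identity \eqref{eq:I2} with $Y=y_1\chi(y/R)e_1$ and $R\to\infty$ gives $\mu\|y_1w\|^2=\|\partial_1w\|^2$. Thus $\mu>0$, so $z$ is a local minimizer and $\nu$ is one of its levels.
\end{proof}

\section{Tunneling out of a Spurious Well}\label{sec:tunnel}

Fix a spurious minimizer $z$ and one of its oscillator levels $\nu$. Shift $f$ so that $f(z)=0$, and write $S=S(z)$. The set $\Sigma=\{f\le0\}\setminus\{z\}$ is compact. By Assumption~\ref{as:z}, $\nabla f\ne0$ on $\Sigma\cap\{f=0\}$, so $\Sigma$ is the closure of $\{f<0\}$. Let $D(x)$ be the distance from $z$ in the metric $\sqrt{2f_+}\,|dx|$. Then $D$ is locally Lipschitz, $|\nabla D|^2\le2f_+$, and $\min_\Sigma D=S>0$. We also allow complex $\lambda=e^{i\vartheta}/h$ with $|\vartheta|\le\pi/8$, for which $P_\lambda$ is defined as a sectorial form on $Q$.

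\begin{lemma}[Agmon estimate]\label{lem:agmon}
Let $V-f\in C_c^\infty$ and fix $\vartheta$. Let $\phi$ be bounded and Lipschitz, with $\phi=0$ on $\{V\le0\}$ and $|\nabla\phi|^2\le2\cos(2\vartheta)V_+$. If $w\in Q$, $E=O(h)$ and $(-\frac1{2\lambda^2}\Delta+V-E)w=F$, then
\[
\|e^{\phi/h}w\|_+\lessapprox\|w\|+\|e^{\phi/h}F\|_- .
\]
\end{lemma}

\begin{proof}
Let $0<\mu<1$ and $\tilde w=e^{\mu\phi/h}w$. Multiply the equation by $e^{2i\vartheta}$, pair it with $e^{2\mu\phi/h}w$, and take real parts:
\[
K(\tilde w)+\int\Big(\cos(2\vartheta)V-\frac{\mu^2}2|\nabla\phi|^2-Ch\Big)|\tilde w|^2\le\|\tilde w\|_+\|e^{\mu\phi/h}F\|_- .
\]
For fixed $r>0$ and small $h$, the bracket is at least $c(1+V)$ on $\{V\ge r\}$. Hence $\|\tilde w\|_+\le C\|\tilde w\|_{L^2(V\le r)}+C\|e^{\mu\phi/h}F\|_-$. Now $\sup_{\{V\le r\}}|\phi|\to0$ as $r\to0$. Also, multiplication by $e^{\pm(1-\mu)\phi/h}$ has norm at most $Ce^{(1-\mu)\|\phi\|_\infty/h}$ on $Q$ and on $Q^*$. Take $r$ and $1-\mu$ small.
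\end{proof}

\subsection{Two model operators}\label{sec:model}

Fix $0<\eta\le1/10$. Choose nonnegative functions
\[
W^\flat\in C_c^\infty(\{D>(1-\eta)S\}),\qquad W^\sharp\in C_c^\infty(\{D<\eta S\}),
\]
with $f+W^\flat>0$ on $\Sigma$ and $W^\sharp(z)>0$. The operator $P^\flat=P+W^\flat$ keeps only the well at $z$, and $P^\sharp=P+W^\sharp$ keeps only $\Sigma$.

For a nonnegative confining potential with a single nondegenerate zero, the $n$-th eigenvalue divided by $h$ converges to the $n$-th oscillator level~\cite{Sim}. The levels of $z$ are simple by Assumption~\ref{as:z}. So $P^\flat_\lambda$ has a simple eigenvalue $E(\lambda)=\nu h+o(h)$, at distance at least $ch$ from the rest of its spectrum. Let $u=u_\lambda$ be its real normalized eigenfunction.

These objects extend holomorphically to a disc $|\lambda-\Lambda|\le2\theta_0\Lambda$ around any large real $\Lambda$, for a fixed $\theta_0>0$. Indeed, $P^\flat_\lambda-P^\flat_\Lambda=(\Lambda^2/\lambda^2-1)\hat K_\Lambda$ and $0\le\hat K_\Lambda\le P^\flat_\Lambda$. On a circle of radius $c/(2\Lambda)$ around $E(\Lambda)$, the operator $\hat K_\Lambda^{1/2}(P^\flat_\Lambda-\zeta)^{-1}\hat K_\Lambda^{1/2}$ is therefore bounded uniformly in $\Lambda$. For small $\theta_0$ the resolvent series converges, and the Riesz projection $\pi_\lambda$ stays within $1/2$ of $\pi_\Lambda$. We set $u_\lambda=\pi_\lambda u_\Lambda/\ip{u_\Lambda}{\pi_\lambda u_\Lambda}^{1/2}$. On $|\lambda-\Lambda|\le\theta_0\Lambda$, Cauchy's estimates give
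\begin{equation}\label{eq:hol}
|E|\le Ch,\qquad|E'|\le Ch^2,\qquad|\Im E|\le C|\vartheta|h,\qquad\|u\|+\|u'\|+\|u''\|\le C,
\end{equation}
and the reduced resolvent of $P^\flat$ at $E$ and its derivative are $O(1/h)$. For fixed $\vartheta$, Lemma~\ref{lem:agmon} gives
\begin{equation}\label{eq:udecay}
\big\|e^{\sqrt{\cos2\vartheta}\,\min(D,S)/h}u\big\|_+\lessapprox1 .
\end{equation}

For real $\lambda$, put $\ell(\lambda)=\min(1,\dist(E(\lambda),\spec P^\sharp_\lambda))$. Call $\lambda$ a \emph{crossing} if $\ell(\lambda)=0$.

\begin{lemma}\label{lem:cross}
For large $\Lambda$, the interval $I=[\Lambda/2,2\Lambda]$ contains at most $C\Lambda^d$ crossings, and $\{\lambda\in I:\ell\le x\}$ has measure at most $C\Lambda^{d+1}x$. At a crossing $\lambda_j$, the operator $(P^\sharp_\lambda-E(\lambda))^{-1}$ has a simple pole. Its residue applied to a vector $G$ has norm at most $C\lambda_j$ times the norm of the projection of $G$ onto $\ker(P^\sharp_{\lambda_j}-E(\lambda_j))$.
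\end{lemma}

\begin{proof}
The potential $f+W^\sharp$ has no critical point at level $0$. By Lemma~\ref{lem:kin}(a), \eqref{eq:HF} and \eqref{eq:hol}, each eigenvalue $e(\lambda)$ of $P^\sharp$ satisfies $(e-E)'\le-c/\lambda$ while $e$ lies in a fixed small interval around $0$. Since $e$ is decreasing, it visits this interval once. The Weyl bound now gives the first two claims. For the last, write the singular part of the resolvent as $\sum_i|v_i\rangle\langle v_i|/(e_i-E)$, using analytic eigenvalues $e_i$ and orthonormal eigenvectors $v_i$.
\end{proof}

\subsection{An upper bound along a trapped pseudo-branch}

In this subsection $\eta=1/10$ and $\eps=e^{-S\lambda/10}$. Let $q$ be a $\sigma$-pseudo-branch with $\lambda q\to\nu$ and $\sigma>S$. Let $\psi=\psi_\lambda$ be its real normalized eigenfunction, and put
\[
a=\ip u\psi,\qquad\sigma_0=\min(\sigma,11S/10)>S .
\]
The supports of our cutoffs are compact subsets of open sets defined by $D$. This leaves room to absorb subexponential factors into the powers of $\eps$ below.

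\begin{proposition}\label{prop:upper}
For every $r_0>0$ there are $\sigma_1>S$ and a sequence $\Lambda\to\infty$ along which $\|\psi_\Lambda\|_{L^2(f\le-r_0)}\lessapprox e^{-\sigma_1\Lambda}$.
\end{proposition}

\begin{proof}
Put $R(\lambda)=(P^\sharp_\lambda-E(\lambda))^{-1}$. On the disc $|\lambda-\Lambda|\le\theta_0\Lambda$ we study
\[
v(\lambda)=R(\lambda)W^\sharp u_\lambda .
\]

\emph{Step 1: the residues are small.} Let $\lambda_j$ be a crossing and $v_j$ a unit vector in the corresponding kernel. By Lemma~\ref{lem:lock} below, there is a real $\lambda$ with $|\lambda-\lambda_j|\lessapprox e^{-\sigma_0\lambda_j}$ and $a^2\ge1/2$. At this point,
\[
|\ip{v_j}{W^\sharp\psi}|=\big|\ip{v_j}{(P^\sharp_\lambda-P^\sharp_{\lambda_j}+E(\lambda_j)-q(\lambda))\psi}\big|\lessapprox e^{-\sigma_0\lambda_j},
\]
by the same lemma and because $v_j$ and $\psi$ are bounded in $\|\cdot\|_+$. Lemma~\ref{lem:agmon} with $\phi=(S-D)_+$ gives $\|W^\sharp v_j\|\le C\eps^9$. On $\supp W^\sharp$ we have $\psi=au_{\lambda_j}+O(\eps^4)$ in $L^2$, by Lemma~\ref{lem:lock} and \eqref{eq:hol}. Hence $|\ip{v_j}{W^\sharp u_{\lambda_j}}|\lessapprox e^{-\sigma_0\lambda_j}$. By Lemma~\ref{lem:cross}, the residue $r_j$ of $v$ at $\lambda_j$ satisfies
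\begin{equation}\label{eq:res}
\|r_j\|\lessapprox e^{-\sigma_0\lambda_j}.
\end{equation}

\emph{Step 2: there are no other poles.} We claim that, after decreasing $\theta_0$,
\begin{equation}\label{eq:R}
\|R(\lambda)\|\le1/(|\vartheta|h)\qquad(\vartheta\ne0).
\end{equation}
Put $V=f+W^\sharp$. Suppose that $\|w\|=1$ and that $F=(P^\sharp_\lambda-E)w$ has $\|F\|\le|\vartheta|h$. The imaginary part of $\ip wF$, together with \eqref{eq:hol}, gives $K(w)\le Ch$. Rewrite the equation as
\[
(\hat K+\cos(2\vartheta)V)w=F_1,\qquad F_1=e^{2i\vartheta}(F+Ew)-i\sin(2\vartheta)Vw .
\]
Apply \eqref{eq:I1} with $b=\Theta(V)$, where $\Theta$ is nondecreasing, is the identity near $0$ and is constant for large arguments. The last term of $F_1$ does not contribute to the real part. We get $\int V\Theta(V)|w|^2\le Ch$. So $w$ concentrates on $\partial\Sigma$, where $\nabla V\ne0$, and $Vw=O(h^{1/2})$ in $L^2$ on compact sets. Now apply \eqref{eq:I2} with $Y=\chi\nabla V$, where $\chi\ge0$ equals $1$ near $\partial\Sigma$. Since $\|\A_Yw\|\le Ch^{-1/2}$, we obtain
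\[
c\le Ch+Ch^{-1/2}\big(h+|\vartheta|h^{1/2}\big).
\]
This is false when $h$ and $|\vartheta|$ are small. As $P^\sharp_\lambda$ has compact resolvent, \eqref{eq:R} follows.

\emph{Step 3: the size of $v$ on $\Sigma$.} Fix $\vartheta$ and let $\phi=\sqrt{\cos2\vartheta}\,(S-D)_+$. Apply Lemma~\ref{lem:agmon} to $R^*F$ for $F$ supported in $\Sigma$. By duality,
\begin{equation}\label{eq:dual}
\|RG\|_{L^2(\Sigma)}\lessapprox(1+\|R\|)\,\|e^{-\phi/h}G\| .
\end{equation}
For $\vartheta\ne0$, combining this with \eqref{eq:R} and \eqref{eq:udecay} gives $\|v\|_{L^2(\Sigma)}\lessapprox e^{-S\sqrt{\cos2\vartheta}/h}$.

\emph{Step 4: further decay inside $\Sigma$.} Take $\chi_1\in C_c^\infty(\{f<-r_0/4\})$ equal to $1$ on $\{f\le-r_0/2\}$. Take $\chi_2\in C_c^\infty(\{f<-r_0/2\})$ equal to $1$ on $\{f\le-r_0\}$. Put $\phi=c_0|\vartheta|\chi_2$ with $0<c_0\le1$, and $w=e^{\phi/h}\chi_1v$. Since $W^\sharp=0$ on $\Sigma$,
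\[
\big(\hat K+h\A_{\nabla\phi}-\tfrac12|\nabla\phi|^2+e^{2i\vartheta}(f-E)\big)w=G,\qquad G=[\hat K,\chi_1]v .
\]
By \eqref{eq:I1}, $\|G\|\le C\|v\|_{L^2(\Sigma)}$. Suppose $\|G\|\le\|w\|$. The real part of $\ip wG$ gives $K(w)\le C\|w\|^2$, and the imaginary part then gives
\[
\tfrac{r_0}4|\sin2\vartheta|\,\|w\|^2\le C(h+c_0|\vartheta|)\|w\|^2+\|G\|\|w\| .
\]
Here $C$ is independent of $\vartheta$ and $c_0$. Fix $c_0$ small, independently of $\vartheta$. Then in either case $\|w\|\le C_\vartheta\|G\|$ for small $h$. So for each fixed $\vartheta\ne0$,
\begin{equation}\label{eq:deep}
\|v\|_{L^2(f\le-r_0)}\lessapprox\exp\big(-(S\sqrt{\cos2\vartheta}+c_0|\vartheta|)/h\big).
\end{equation}

\emph{Step 5: back to the real axis.} For $0<\theta\le\theta_0/2$, consider the circle $\lambda=\Lambda(1+\theta e^{i\alpha})$. On it the right side of \eqref{eq:deep} is $e^{-\Lambda\Gamma(\alpha)}$, where
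\[
\Gamma(\alpha)=S+S\theta\cos\alpha+c_0\theta|\sin\alpha|+O(\theta^2).
\]
The mean of $\Gamma$ is $\sigma_1=S+2c_0\theta/\pi+O(\theta^2)$. Fix $\theta$ so small that $\sigma_1>S$ and $\max\Gamma<(1-2\theta)\sigma_0$. Define
\[
\hat v(\lambda)=\mathbf 1_{\{f\le-r_0\}}\Big(v(\lambda)-\sum_{|\lambda_j-\Lambda|<2\theta\Lambda}\frac{r_j}{\lambda-\lambda_j}\Big).
\]
This function is holomorphic for $|\lambda-\Lambda|<2\theta\Lambda$, so $\log\|\hat v\|$ is subharmonic. The sum has $O(\Lambda^d)$ terms. By \eqref{eq:res} and \eqref{eq:deep}, on the circle
\[
\limsup_{\Lambda\to\infty}\Lambda^{-1}\log\|\hat v\|\le-\Gamma(\alpha)\qquad(\sin\alpha\ne0).
\]
By \eqref{eq:res} and \eqref{eq:R}, the functions $\Lambda^{-1}\log\|\hat v\|$ have the integrable majorant $C-\log|\sin\alpha|$. The sub-mean-value inequality and Fatou's lemma give $\|\hat v(\Lambda)\|\lessapprox e^{-\sigma_1\Lambda}$.

By Lemma~\ref{lem:cross}, there are arbitrarily large $\Lambda$ for which both $\ell(\Lambda)$ and the distance to the nearest crossing are at least $\Lambda^{-d-1}$. At these points $\|R\|\le\Lambda^{d+1}$ and $\|v\|_{L^2(f\le-r_0)}\lessapprox e^{-\sigma_1\Lambda}$. Finally,
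\[
\psi-av=R\big(W^\sharp(\psi-au)+(q-E)\psi\big).
\]
By \eqref{eq:dual} and Lemma~\ref{lem:lock}, the norm of this vector on $\Sigma$ is $\lessapprox\eps^{13}+e^{-\sigma_0\Lambda}$. Since $\sigma_1<\sigma_0\le11S/10$, the proposition follows.
\end{proof}

\begin{lemma}[Locking to the local level]\label{lem:lock}
For large real $\lambda$,
\[
\|\psi-au\|_{L^2(\supp W^\sharp)}\le C\eps^4,\qquad|q-E|\le Ce^{-\sigma_0\lambda}.
\]
Moreover, every large $\Lambda$ is within $C\Lambda e^{-\sigma_0\Lambda}$ of a point at which $a^2\ge1/2$.
\end{lemma}

\begin{proof}
Put $s=q-E=o(h)$ and $\beta=\|\psi-au\|=\sqrt{1-a^2}$. Take $\chi\in C_c^\infty(\{D<3S/5\})$ equal to $1$ near $\{D\le2S/5\}$. Lemma~\ref{lem:agmon} with $\phi=\min(D,(S-D)_+)$ shows that $\psi$ and $h\nabla\psi$ are $O(h^2\eps^4)$ in $L^2$ on $\supp\chi\cap\supp(1-\chi)$. Hence
\[
(P^\flat-q)\chi\psi=O(h^2\eps^4),\qquad(P^\sharp-q)(1-\chi)\psi=O(h^2\eps^4).
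\]
The eigenvalue $E$ is isolated by a distance $ch$, and $(1-\chi)u=O(\eps^4)$ by \eqref{eq:udecay}. So the first relation gives $\|\chi\psi-au\|_+\le C\eps^4$, which proves the first claim. It also gives $\|(1-\chi)\psi\|^2=\beta^2+O(\eps^4)$ and
\[
K(\psi)=a^2K(u)+K((1-\chi)\psi)+O(\eps^4).
\]
The second relation and Lemma~\ref{lem:kin}(a) give $K((1-\chi)\psi)\ge c\beta^2-C\eps^4$. Since $K(u)=O(h)$, \eqref{eq:HF} yields, between jumps,
\begin{equation}\label{eq:ric}
\lambda s'\le-c\beta^2+C\eps^4 .
\end{equation}
Next, $sa=\ip{(P-E)u}\psi=-\ip{W^\flat u}\psi$. By \eqref{eq:udecay}, $|sa|\le C\eps^9(\eps^9+\beta)$. Combining this with \eqref{eq:ric}, we find a constant $C_1$ such that
\begin{equation}\label{eq:two}
|s|\ge C_1\eps^{11}\ \Longrightarrow\ \lambda s'\le-\eps^4,\qquad\qquad|s|\ge\eps^8\ \Longrightarrow\ \lambda s'\le-c .
\end{equation}

Fix a large $\Lambda$. Let $m=Ce^{-\sigma_0\Lambda}$ exceed both $C_1\eps(\Lambda)^{11}$ and $J(\Lambda)$. On $[\Lambda,\infty)$, the function $s$ decreases whenever $|s|\ge m$, apart from jumps of total size at most $m$. If $s$ ever fell below $-2m$, it would stay below $-m$, contradicting $s\to0$. For the upper bound, note that
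\[
s(\lambda_2)\le\max(s(\lambda_1),m)+m\qquad(\Lambda\le\lambda_1\le\lambda_2).
\]
Since $s=o(1/\lambda)$, the second implication in \eqref{eq:two} forces $s\le\eps^8$ somewhere in $[\Lambda,\Lambda+1]$. Thus $s(\Lambda+1)\le C\eps^8$. The first implication then forces $s\le m$ somewhere in $[\Lambda+1,\Lambda+2]$. So $|s(\Lambda+2)|\le2m$, which is the second claim.

On an interval where $a^2<1/2$, \eqref{eq:ric} gives $\lambda s'\le-c$. The bounds on $s$ and on the jumps then limit the length of the interval as stated.
\end{proof}

\subsection{A lower bound for every eigenfunction}

\begin{proposition}\label{prop:lower}
There is $r_0>0$ with the following property. If $\psi$ are real normalized eigenfunctions of $P_\lambda$ with eigenvalues $q=\nu h+o(h)$ along a sequence $\lambda\to\infty$, then $e^{-S\lambda}\lessapprox\|\psi\|_{L^2(f\le-r_0)}$.
\end{proposition}

\begin{proof}
For small $|r|$, let $\Sigma_r$ be the set $\{f<r\}$ with the component containing $z$ removed. Put $M(r)=\|\psi\|_{L^2(\Sigma_r)}$. For all small $r_0$ we have $|\nabla f|\ge c_1>0$ on $\Sigma_{3r_0}\setminus\Sigma_{-3r_0}$, with $c_1$ independent of $r_0$. Let $0<r<r_0/2$.

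\emph{Step 1: mass reaches $\Sigma_r$.} Every path from $z$ to $\Sigma$ passes from $\partial\Sigma_{r/2}$ to $\partial\Sigma_{r/4}$, at a cost bounded below. So there is a ball $B\subset\Sigma_r$ with $S_1=\sup_BD<S$. Choose $0\le W\in C_c^\infty(\Sigma_r\cap\{D>S_1\})$ with $f+W>0$ on $\Sigma$. Adding $W$ does not change the Agmon distance from $z$ to points of $B$. Let $\tilde u$ be the eigenfunction of $P+W$ belonging to the level $\nu$. By Lemma~\ref{lem:wkb} below, $e^{-S_1\lambda}\lessapprox\|\tilde u\|_{L^2(B)}$.

We have $(P+W-q)\psi=W\psi$. If $M(r)\le e^{-S\lambda}$ along a subsequence, then $\psi=\pm\tilde u+O(\lambda e^{-S\lambda})$, which contradicts the bound on $B$. Hence $M(r)\ge e^{-S\lambda}$ for large $\lambda$.

Lemma~\ref{lem:agmon} for the same equation gives
\[
\|e^{\lambda\min(D,S)}\psi\|\lessapprox1+e^{S\lambda}M(r)\le2e^{S\lambda}M(r).
\]
Following $-\nabla f$ down to $\Sigma$ shows that $D\ge S-C_2r^{3/2}$ on $\Sigma_{4r}$, with $C_2$ independent of $r$. Therefore
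\begin{equation}\label{eq:double}
M(4r)\lessapprox e^{C_2r^{3/2}\lambda}M(r).
\end{equation}

\emph{Step 2: a Carleman estimate.} Let $w$ be real and smooth, with support in $\Sigma_{3r_0}\setminus\Sigma_{-3r_0}$. For $\tau>0$,
\[
G:=e^{-\tau\lambda f}(P-q)e^{\tau\lambda f}w=Tw-\tau h\A_{\nabla f}w,\qquad T=\hat K+f-q-\tfrac{\tau^2}2|\nabla f|^2 .
\]
By \eqref{eq:I2} and by the definition of $T$,
\begin{align*}
-2\ip{\A_{\nabla f}w}{Tw}&\ge(c_1^2-C\tau^2-Ch^2)\|w\|^2-CK(w),\\
K(w)&\le\|Tw\|\|w\|+(3r_0+C\tau^2+Ch)\|w\|^2 .
\end{align*}
The constants do not depend on $r_0$, which we now fix small. For all small $\tau$ and $h$,
\begin{equation}\label{eq:carl}
\|G\|^2\ge\|Tw\|^2+\tau h\big(\tfrac12c_1^2\|w\|^2-C\|Tw\|\|w\|\big)\ge c\,\tau h\|w\|^2 .
\end{equation}

\emph{Step 3: mass reaches depth $r_0$.} Take $w=e^{-\tau\lambda f}\chi\psi$, where $\chi$ is supported in $\Sigma_{3r}\setminus\Sigma_{-3r_0}$ and equals $1$ on $\Sigma_{2r}\setminus\Sigma_{-2r_0}$. Then $G=e^{-\tau\lambda f}[\hat K,\chi]\psi$. Bounding the gradient of $\psi$ by \eqref{eq:I1}, we deduce from \eqref{eq:carl} that
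\[
e^{-\tau r\lambda}M(r)\lessapprox e^{3\tau r_0\lambda}M(-r_0)+e^{-2\tau r\lambda}M(4r).
\]
Choose $r$ with $C_2\sqrt r<\tau$. By \eqref{eq:double}, the last term is absorbed by the left side. Thus $e^{-(S+4\tau r_0)\lambda}\lessapprox M(-r_0)$. Since $\tau$ is arbitrarily small, the proof is complete.
\end{proof}

\begin{lemma}\label{lem:wkb}
Let $V\ge0$ be smooth and tend to infinity. Suppose that its only zero $z$ is nondegenerate and has rationally independent frequencies. Let $D$ be the distance from $z$ in the metric $\sqrt{2V}\,|dx|$, and let $u$ be the normalized eigenfunction of $\hat K+V$ with eigenvalue $E=\nu h+o(h)$. Then $e^{-\sup_BD/h}\lessapprox\|u\|_{L^2(B)}$ for every ball $B$.
\end{lemma}

\begin{proof}
We use the following results of Helffer and Sj\"ostrand for a simple oscillator level (\cite{HS}; see also \cite[Chapters 3, 4 and 6]{DS}).
\begin{itemize}
\item $D$ is smooth near $z$, with $\nabla^2D(z)=(\nabla^2V(z))^{1/2}$, and $E=\nu h+O(h^{3/2})$.
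\item On each compact set, $e^{D/h}u=O(h^{-N})$ in $L^2$ for some $N$.
\item For some real $m$ and a suitable sign of $u$, the function $g=h^me^{D/h}u$ converges in $L^2$ near $z$ to a smooth function $g_0$ with nonzero Taylor series at $z$. This is the leading WKB amplitude.
\end{itemize}

Let $\Omega$ be the complement of the exterior cut locus of a small sphere $\{D=\delta\}$. The metric is Riemannian and complete outside that sphere. So $\Omega$ is open and dense, $D$ is smooth on $\Omega$, and the flow $\Phi_s$ of $\nabla D$ stays in $\Omega$ and tends to $z$ as $s\to-\infty$. On $\Omega$, the eigenvalue equation reads
\[
\mathcal Lg=\tfrac h2\Delta g+(E/h-\nu)g,\qquad\mathcal L=\nabla D\cdot\nabla+\tfrac12\Delta D-\nu .
\]
Thus $\mathcal Lg_0=0$ near $z$. Extend $g_0$ along the flow to a smooth solution on $\Omega$.

We claim that $g\to g_0$ in $\mathcal D'(\Omega)$. Given $\zeta\in C_c^\infty(\Omega)$, write
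\[
\zeta=\zeta_0+\mathcal L^t\zeta_1,\qquad\zeta_0=e^{-T\mathcal L^t}\zeta,\qquad\zeta_1=\int_0^Te^{-s\mathcal L^t}\zeta\,ds .
\]
The transport $e^{-s\mathcal L^t}$ moves supports by $\Phi_{-s}$. So $\zeta_1\in C_c^\infty(\Omega)$, and $\zeta_0$ is supported near $z$ if $T$ is large. Hence
\[
\ip\zeta{g-g_0}=o(1)+\tfrac h2\ip{\Delta\zeta_1}g+O(h^{1/2})\ip{\zeta_1}g .
\]
All these test functions lie in the compact closure of the backward orbit of $\supp\zeta$. For test functions supported there, a bound $\ip\zeta g=O(h^{-N})$ therefore improves to $O(1+h^{1/2-N})$. Finitely many iterations prove the claim.

It remains to show that $g_0$ vanishes on no open set. The frequencies are nonresonant, so Sternberg's theorem~\cite{Ste} gives smooth coordinates near $z$ in which $\Phi_s(y)=(e^{\omega_js}y_j)_j$. The function
\[
g_1=\exp\Big(-\frac12\int_{-\infty}^0\big(\Delta D-\Delta D(z)\big)\circ\Phi_s\,ds\Big)
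\]
is smooth and positive there. The quotient $p=g_0/g_1$ satisfies $p\circ\Phi_s=e^{\mu s}p$ with $\mu=\nu-\frac12\Delta D(z)$. Differentiating in $y$ and letting $s\to-\infty$ shows that $\partial^\alpha p=0$ whenever $\alpha\cdot\omega>\mu$. So $p$ is a nonzero polynomial. The zero set of $g_0$ is invariant under the flow, and therefore has empty interior in $\Omega$.

Choose $\zeta\in C_c^\infty(B\cap\Omega)$ with $\ip\zeta{g_0}\ne0$. The claim gives $\|g\|_{L^2(B)}\ge c$, and the lemma follows.
\end{proof}

\section{Trapping above the Threshold}\label{sec:trap}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
We use the objects of Section~\ref{sec:model} for any oscillator level of $z$, with $\eta$ so small that $(1-\eta)S>1/(2\kappa)$. Put
\[
\gamma=t^{-1/2}=e^{-\lambda/(2\kappa)},\qquad\eps_1=e^{-(1-\eta)S\lambda}.
\]
Then $\dot\lambda=\kappa\gamma^2$, and $\eps_1/\gamma$ decays exponentially in $\lambda$. Since $u'\perp u$, there is a unique $w\perp u$ with $\lambda(P^\flat-E)w=iu'$. For large $t$ define
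\[
y=(P^\sharp-E-i\gamma)^{-1}W^\flat u,\qquad\Xi_t=u+y+\dot\lambda w .
\]
We have $(P-E)u=-W^\flat u$ and $(P-E)y=W^\flat u+(i\gamma-W^\sharp)y$. Therefore
\begin{equation}\label{eq:resid}
\big(i\partial_t-\lambda(P-E)\big)\Xi_t=i\dot\lambda y'-\lambda(i\gamma-W^\sharp)y+\lambda\dot\lambda W^\flat w+i\partial_t(\dot\lambda w).
\end{equation}
We show that the norm of the right side is integrable in $t$.

By \eqref{eq:hol} and the bounds on the reduced resolvent, $\|w\|+\|w'\|\le C$. Apply Lemma~\ref{lem:agmon} with $\phi=\min(D,S)$, first to
\[
(P^\flat-E)u'=(E'+2\hat K/\lambda)u
\]
and then to the equation for $w$. Since $\|e^{\phi/h}\hat Ku\|_-\le C\|e^{\phi/h}u\|_+$, both $u'$ and $w$ obey \eqref{eq:udecay}. So $W^\flat u$, $W^\flat u'$ and $W^\flat w$ are all $O(\eps_1)$.

The resolvent defining $y$ has norm at most $C/(\ell+\gamma)$ from $Q^*$ to $Q$. Hence
\[
\|y\|\le\frac{C\eps_1}{\ell+\gamma},\qquad\|y'\|\le\frac{C\eps_1}{(\ell+\gamma)^2}.
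\]
Lemma~\ref{lem:agmon} with $\phi=(S-D)_+$, together with \eqref{eq:udecay}, gives
\[
\|W^\sharp y\|\le C\eps_1\big(\|y\|+e^{-S\lambda}\big)\le\frac{C\gamma\eps_1}{\ell+\gamma}.
\]
By Lemma~\ref{lem:cross},
\[
\int_\Lambda^{\Lambda+1}\frac{d\lambda}{\ell+\gamma}\lessapprox1,\qquad\int_\Lambda^{\Lambda+1}\frac{d\lambda}{(\ell+\gamma)^2}\lessapprox\frac1{\gamma(\Lambda)} .
\]
Since $dt=d\lambda/(\kappa\gamma^2)$, the times with $\lambda_t\in[\Lambda,\Lambda+1]$ contribute $\lessapprox\eps_1/\gamma+\eps_1+\gamma^2$ to the integral of the norm of \eqref{eq:resid}. This is summable over integers $\Lambda$.

By Duhamel's formula, $U(t,t_0)^*e^{-i\int^t\lambda E}\,\Xi_t$ converges to a vector $\phi_z$. Since $\|\Xi_t-u_{\lambda_t}\|\le C\eps_1/\gamma+C\gamma^2\to0$, it is a unit vector. For any initial state,
\[
|\ip{\phi_z}{\Psi_{t_0}}|=|\ip{u_{\lambda_t}}{\Psi_t}|+o(1)\le\|\Psi_t\|_{L^2(O)}+o(1),
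\]
because $u_\lambda$ concentrates at $z$.
\end{proof}

\end{document}
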